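# Sufficient Statistics and Regularized Losses for Polynomial Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The logistic loss depends on the labels only through one vector, the mean of the Rademacher observations. For uniform Boolean data and monomial features of degree at most $k$, this vector consists of the Chow parameters, and it determines every polynomial classifier of degree $k$. We study how much noise this statistic tolerates and, dually, how much regularization a convex loss tolerates. For linear classifiers, both answers are quasi-polynomial in the target error $\varepsilon$. For higher degrees, the only known dimension-free bound is of Ackermann type.

We first show that Ackermann growth is necessary. The required precision, and the norm needed to reach hinge or logistic risk $\varepsilon$, are at least exponential in a power of $1/\varepsilon$ for quadratic classifiers and at least a tower of height $\Omega(\log(1/\varepsilon))$ for cubic ones. Each further degree adds one level of the Ackermann hierarchy. Second, we prove upper bounds at the same level for every $k\ge3$. Third, we show that the 0/1 loss behaves very differently: every classifier of fixed degree $k$ on $d$ variables is $\varepsilon$-close to one with integer weights of norm $d^{k/2}2^{\mathrm{polylog}(1/\varepsilon)}$. The previous bound was exponential in a power of $1/\varepsilon$. Both upper bounds follow from a new inverse Littlewood–Offord theorem for polynomials.

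## 1 Introduction

A classifier can be fitted to aggregates of the examples instead of the examples themselves. Nock, Patrini and Friedman (2015) showed this for the logistic loss, using subset sums called Rademacher observations (rados). Nock (2015) extended the equivalence to other losses and to regularized losses, and observed that adding noise to rados acts like regularization. The labels enter the logistic loss only through the mean rado (see also Patrini et al., 2016).

Two quantitative questions underlie this approach. How accurately must the statistic be known before it pins down the labelling? And how strongly can a loss be regularized before a perfectly separable problem can no longer be fitted?

We answer them for the uniform distribution on $\{-1,1\}^d$, with the features of the polynomial kernel of degree $k$. Here the exact statistic determines any degree-$k$ classifier (Chow, 1961; Bruck, 1990). For $k=1$, O'Donnell and Servedio (2011) proved a dimension-free robust version. De et al. (2014) showed that precision $2^{-O(\log^3(1/\varepsilon))}$ suffices for error $\varepsilon$. Diakonikolas and Kane (2019) proved that some dimension-free precision suffices for every $k$. Their proof gives a bound of Ackermann type and leaves the true rate open. The linear case suggests a quasi-polynomial rate.

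Our first contribution is to show that this fails already for $k=2$, and that the whole Ackermann hierarchy occurs. The hard classifiers are nested decision lists. For infinitely many $d$, there is a cubic classifier for which logistic risk $2^{-O(\log^*d)}$ requires coefficients of size $2^{\Omega(d)}$.

Our second contribution is a structure theorem. If a polynomial is small on an $\varepsilon$ fraction of the cube, then up to a bounded remainder it is a combination of $\mathrm{polylog}(1/\varepsilon)$ small integer polynomials, with multipliers of lower degree.

Third, we use this theorem to match the level of our lower bound for every $k\ge3$. For $k=2$, a gap of one exponential remains.

Our fourth contribution concerns the 0/1 loss. Diakonikolas et al. (2014) approximated every degree-$k$ classifier using integer weights of Euclidean norm $d^{k/2}2^{(k/\varepsilon)^{O(k)}}$. We reduce the dependence on $\varepsilon$ to quasi-polynomial. To our knowledge this was known only for $k=1$ (De et al., 2014), where a polynomial dependence is already impossible (Håstad, 1994; Servedio, 2007).

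§2 sets up the problem. §3, §4 and §5 give the lower bound, the structure theorem and the upper bound. §6 treats margins and integer weights, and §7 concludes. Proofs are collected in an appendix.

## 2 Sufficient statistics and the hinge game

Throughout, $x$ is uniform on $\{-1,1\}^d$ and $\log$ is in base 2. Let $\mathcal P_k$ be the space of real multilinear polynomials of degree at most $k$. For $q\in\mathcal P_k$ with coefficient vector $\theta$, write $\|q\|=(\mathbb Eq^2)^{1/2}=\|\theta\|_2$. The symbol $C_k$ denotes an integer that depends only on $k$.

A *degree-$k$ classifier* is a function $f=\operatorname{sign}p$, where $p\in\mathcal P_k$ has no zero on the cube. A *labelling* is any function $g$ from the cube to $[-1,1]$, read as the conditional mean of a label $y\in\{-1,1\}$. Its statistic is
$$\pi(g)=\Big(\mathbb E\,g(x)\prod_{i\in S}x_i\Big)_{|S|\le k}.$$
Up to normalization, this is the mean rado. It is sufficient for the logistic loss because
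$$\mathbb E\ln(1+e^{-yq(x)})=\mathbb E\ln\big(2\cosh(q(x)/2)\big)-\tfrac12\langle\theta,\pi(g)\rangle .$$

Let $\ell_f(q)=\mathbb E(1-fq)_+$ be the hinge risk.

**Definition.** The *tolerance* $\delta_k(\varepsilon)$ is the infimum of $\|\pi(f)-\pi(g)\|_2$ over all $d$, all degree-$k$ classifiers $f$, and all labellings $g$ with $\mathbb E|f-g|\ge\varepsilon$. The *norm budget* $N_k(\varepsilon)$ is the supremum, over all $d$ and $f$, of $\min\{\|q\|:q\in\mathcal P_k,\ \ell_f(q)\le\varepsilon\}$.

The hinge risk is the value of a game in which an adversary weights the examples. The resulting standard duality links the two quantities.

**Lemma 1.** *Let $f$ be a degree-$k$ classifier.*

1. *If $q\in\mathcal P_k$ and $\ell_f(q)\le\varepsilon/4$, then every labelling with $\mathbb E|f-g|\ge\varepsilon$ has $\|\pi(f)-\pi(g)\|_2\ge\varepsilon/(2\|q\|)$.*
2. *If $\ell_f(q)\ge\varepsilon$ for all $q\in\mathcal P_k$ with $\|q\|\le N$, then some labelling has $\mathbb E|f-g|\ge2\varepsilon$ and $\|\pi(f)-\pi(g)\|_2\le2/N$.*

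(Proof in Appendix A.1.)

## 3 Lower bounds for regularized losses

Write $F^{(s)}$ for the $s$-fold iterate of $F$, and define
$$A_2(s)=2^s,\qquad A_{k+1}(s)=A_k^{(s)}(1).$$
Thus $A_3(s)$ is a tower of $s$ twos. We have $A_k(1)=2$ and $A_k(s)\ge2s$.

**Theorem 2.** *Let $k\ge2$ and $s\ge1$ be integers, and let $d=4^{k+3}A_k(s)$. There is a degree-$k$ classifier $f$ on $d$ variables with the following properties.*

1. *Every $q\in\mathcal P_k$ with $\ell_f(q)\le2^{-64s}$ has $\|q\|\ge2^{32A_k(s)}$.*
2. *Some labelling $g$ has $\mathbb E|f-g|\ge2^{-64s}$ and $\|\pi(f)-\pi(g)\|_2\le2^{-30A_k(s)}$.*

(Proof in Appendix A.2.) The classifier is a decision list whose entries are hard classifiers of degree $k-1$. Each entry must outweigh the next. A convex loss charges a failure in proportion to its size, so an entry that outweighs a large successor must do so with very small failure probability. This forces the entry to be much larger still. A list of length $s$ therefore iterates the bound for degree $k-1$ a total of $s$ times.

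Lexicographic constructions are a classical source of large *exact* weights (Podolskii, 2009). The compounding here also resembles the repeated square roots in the error bounds of Sturm (2000).

**Corollary 3.** *Let $\varphi$ be the hinge, exponential or logistic loss. Let $\Omega\ge0$ satisfy $\Omega(\theta)\ge\kappa\|\theta\|_2$ whenever $\|\theta\|_2\ge1$, and let $\omega\ge 0$. For the classifier of Theorem 2, if some $q\in\mathcal P_k$ has*
$$\mathbb E\,\varphi(fq)+\omega\,\Omega(\theta)\le2^{-64s-1},$$
*then $\omega\le\kappa^{-1}2^{-32A_k(s)}$.*

This follows because all three losses satisfy $\varphi(z)\ge(1-z)_+/2$. For ridge, lasso, $\ell_\infty$ and SLOPE with its usual weights, one can take $\kappa=d^{-O(k)}$. So for fixed $k$, the regularization parameter must be $2^{-\Omega(d)}$. For the same reason, a gradient or boosting method that starts at zero and takes steps of polynomial length needs $2^{\Omega(d)}$ steps. These conclusions apply at risk $\frac12d^{-64}$ for $k=2$, and at risk $\frac12 2^{-64\log^*d}$ for $k=3$.

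These statements concern surrogate risk and identifiability. They do not say that $f$ is hard to learn from examples, which linear programming can do.

## 4 Polynomials that are often small

A polynomial gives a poor margin when it is much smaller than its norm on a noticeable part of the cube. One way this happens is $p=wu$, where the integer polynomial $w$ often vanishes and $u$ is arbitrary. Short sums of such products are the only way.

**Theorem 4.** *Let $0<\varepsilon\le1/4$, $\eta\ge0$ and $R=\log^{C_k}(1/\varepsilon)$. If $p\in\mathcal P_k$ satisfies $\Pr[|p|\le\eta]\ge\varepsilon$, then*
$$p=\sum_{j=1}^{r}w_ju_j+e,\qquad r\le R,\quad e\in\mathcal P_k,\quad\|e\|\le2^R\eta .$$
*Here $u_j\in\mathcal P_{m_j}$ for some $m_j\le k-1$, and $w_j\in\mathcal P_{k-m_j}$ is integer-valued with $|w_j|\le2^R$. For $k=0$ the sum is empty.*

(Proof in Appendices A.3–A.5.) None of the bounds depends on $d$. Inverse theorems for quadratic polynomials are due to Nguyen (2012) and to Kwan and Sauermann (2020). The closest finite-field analogues are the rank theorems of Milićević (2019) and Janzer (2020).

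The proof first writes $p$ as a combination of a few lower-degree polynomials whose coefficients are *arbitrary* integer functions of $x$, in the spirit of Bogdanov and Viola (2010). A low-degree test then replaces these functions by polynomials.

## 5 Upper bounds for regularized losses

**Theorem 5.** *Let $0<\varepsilon\le1/4$ and $L=\lceil\log(1/\varepsilon)\rceil$. Both $\log N_k(\varepsilon)$ and $\log(1/\delta_k(\varepsilon))$ are at most $2^{2^{L^{C_2}}}$ for $k=2$, and at most $A_k(L^{C_k})$ for $k\ge3$.*

(Proof in Appendix A.6.) Table 1 combines Theorems 2 and 5.

| Degree | Lower bound | Upper bound | Reference |
|---|---|---|---|
| $1$ | $\Omega(L\log L)$ | $O(L^3)$ | Håstad (1994), De et al. (2014) |
| $2$ | $2^{\Omega(L)}$ | $2^{2^{\mathrm{poly}(L)}}$ | Theorems 2, 5 |
| $3$ | $\mathrm{tower}(\Omega(L))$ | $\mathrm{tower}(\mathrm{poly}(L))$ | Theorems 2, 5 |
| $k\ge4$ | $A_k(\Omega(L))$ | $A_k(\mathrm{poly}(L))$ | Theorems 2, 5 |

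*Table 1. The number of bits of precision, $\log(1/\delta_k(\varepsilon))$, for fixed $k$ as $\varepsilon\to0$.*

## 6 Margins and integer weights

The 0/1 loss may ignore an $\varepsilon$ fraction of the cube, however large the violations there. In that case Theorem 4 can be applied at all scales at once, and $k+1$ rounds remove all serious cancellation from $p$.

**Theorem 6.** *Let $0<\varepsilon\le1/4$ and $R=\log^{C_k}(1/\varepsilon)$. Every $p\in\mathcal P_k$ can be written as $p=\sum_{i=1}^r\omega_ie_i$, where $r\le R$, $\deg\omega_i+\deg e_i\le k$, and each $\omega_i$ is integer-valued with $|\omega_i|\le2^R$. Moreover, for all but an $\varepsilon$ fraction of $x$,*
$$|p(x)|\ge2^{-R}\,\|e_i\|\quad\text{for every $i$ with }\omega_i(x)\ne0 .$$

(Proof in Appendix A.7.) This plays a role similar to Kane's (2017) decomposition of poorly anticoncentrated Gaussian polynomials. Shrinking the large gaps between the norms $\|e_i\|$ gives our last result.

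**Theorem 7.** *Let $0<\varepsilon\le1/4$ and $R=\log^{C_k}(1/\varepsilon)$. For every degree-$k$ classifier $f$, there is $q\in\mathcal P_k$ with*
$$\|q\|\le2^R\qquad\text{and}\qquad\Pr[fq<1]\le\varepsilon .$$
*There is also $q'\in\mathcal P_k$ with integer coefficients such that $\|q'\|\le d^{k/2}2^R$ and $\Pr[fq'\le0]\le\varepsilon$.*

(Proof in Appendix A.8.) So a quasi-polynomial norm always gives unit margin on a $1-\varepsilon$ fraction of the cube. Making the *average* shortfall at most $\varepsilon$ can require a norm of Ackermann size.

## 7 Conclusion

For polynomial classifiers on the cube, both the noise tolerance of the sufficient statistic and the norm budget of the hinge loss are governed by level $k$ of the Ackermann hierarchy when $k\ge3$. The same classifiers have approximations with quasi-polynomial weights.

The gap for $k=2$ and the best exponents $C_k$ remain open. Theorem 7 is an existence result, and we do not know how to find its approximation efficiently from examples. Theorem 2 shows that a small value of the usual convex risks cannot serve as its certificate.

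## Appendix: Proofs

A.1 Lemma 1 · A.2 Theorem 2 · A.3 Random subgrids · A.4 The structure theorem on grids · A.5 Theorem 4 · A.6 Theorem 5 · A.7 Theorem 6 · A.8 Theorem 7

When a size parameter $\Lambda\ge2$ is in use, "poly" denotes a quantity at most $\Lambda^{C}$, with $C$ depending only on $k$. An integer matrix with poly rows and columns and entries at most $2^{\rm poly}$ has minors at most $2^{\rm poly}$. We refer to the resulting bounds on inverses and integer kernel bases as *Cramer's rule*.

Besides elementary inequalities and the minimax theorem, we use three published facts.

**(F1)** (O'Donnell, 2014, Chapter 10.) Let $\Sigma=\mathbb F_2^t$ have size $\sigma$. For $F:\Sigma^n\to\mathbb R$, $r>2$ and $0\le\rho\le1/((r-1)\sigma)$,
$$\sum_\alpha\rho^{|\alpha|}\hat F(\alpha)^2\le\|F\|_{r/(r-1)}^2,$$
where $|\alpha|$ is the number of nonzero coordinates of $\alpha\in\Sigma^n$.

**(F2)** (O'Donnell, 2014, Chapter 9.) For each $j$ there is $c_j>0$ such that every $P\in\mathcal P_j$ on the cube has $\Pr[|P|\ge\|P\|/2]\ge c_j$.

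**(F3)** (Razborov and Viola, 2013; Meka et al., 2016.) For each $j\ge1$ there are $c_j,C_j>0$ with the following property. If $P\in\mathcal P_j$ has $M$ pairwise disjoint monomials of degree $j$ with coefficients of absolute value at least 1, then $\Pr[|P|\le1]\le C_jM^{-c_j}$.

### A.1 Proof of Lemma 1

Since $f-g=f|f-g|$ and $|f-g|\le2$,
$$\|q\|\,\|\pi(f)-\pi(g)\|_2\ge\mathbb E\,|f-g|\,fq\ge\mathbb E|f-g|-2\ell_f(q).$$
This gives part 1.

For part 2, let $\mu$ range over functions from the cube to $[0,1]$. The minimax theorem gives
$$\varepsilon\le\min_{\|q\|\le N}\max_\mu\mathbb E\,\mu(1-fq)=\max_\mu\big(\mathbb E\mu-N\|\pi(f\mu)\|_2\big).$$
A maximizer has $\mathbb E\mu\ge\varepsilon$ and $\|\pi(f\mu)\|_2\le1/N$. Take $g=f(1-2\mu)$. ∎

### A.2 Proof of Theorem 2

**Nested lists.** We define a nested list $f$ together with a space $V_f$ of polynomials. In depth 0, $f=1$ and $V_f$ consists of the constants.

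Given lists $f_1,\dots,f_L$ of depth $k$ on disjoint variables, introduce fresh variables. For $j<L$, let $t_j\in\{-1,0,1\}$ be the average of two fresh bits, and let $t_L$ be one fresh bit. The list $f=[f_1,\dots,f_L]$ has depth $k+1$ and equals $t_jf_j$, where $j$ is the first index with $t_j\ne0$. Put
$$V_f=\Big\{\sum_jt_jq_j:\ q_j\in V_{f_j}\Big\}.$$
With rapidly decreasing weights, $f$ is the sign of a nowhere zero element of $V_f$. So a list of depth $k$ is a degree-$k$ classifier. We view it as a rooted tree with a variable $t_e$ on each edge. Then $V_f$ is spanned by the products along root-to-leaf paths.

**Reduction to $V_f$.** We average over symmetries, as in Minsky and Papert (1969). The following commuting involutions preserve $f$:

- swapping the two bits of an edge;
- negating an unused variable;
- negating all bits on the edges incident to an internal vertex other than the root.

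Negating all bits on the edges at the root negates $f$. For $g$ in the group generated by these four kinds of maps, write $f\circ g=\psi(g)f$. Given $q\in\mathcal P_k$, let $\bar q=\mathbb E_g\,\psi(g)\,q\circ g$. Then $\mathbb Ef\bar q=\mathbb Efq$, and $\ell_f(\bar q)\le\ell_f(q)$ by convexity.

By swap invariance, $\bar q$ is a polynomial of degree at most $k$ in the $t_e$. In a monomial that survives the averaging, the edges with odd exponent have odd degree at the root and even degree at every other internal vertex. They therefore contain a root-to-leaf path. That path has $k$ edges, so it is the whole monomial. Hence $\bar q\in V_f$.

Say that $f$ has *type $a\to b$* if every $q\in V_f$ with $\mathbb E(2^a-fq)_+\le1$ has $\mathbb Efq\ge2^b$. This property persists when $a$ increases or $b$ decreases. The list $[f]$ has every type that $f$ has.

Let $f=[f_1,\dots,f_L]$ and $q=\sum_jt_jq_j$. Put $B_j=\mathbb Ef_jq_j$, with $B_j=0$ for $j>L$. The variables $\zeta_j=t_jf_j$ are distributed like the $t_j$ and are independent of the variables of $f_1,\dots,f_L$. If $j$ is the first index with $\zeta_j\ne0$, then
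$$fq=f_jq_j+\sum_{i>j}\zeta_j\zeta_i\,f_iq_i.\tag{1}$$
In particular, $\mathbb Efq\ge B_1/2$ whenever all $B_j\ge0$.

**Depth one.** *For real $a\ge40$, some list of depth 1 on at most $2a$ variables has type $a\to3a/2$.*

Take $L=\lfloor a\rfloor-5$ and suppose $\mathbb E(2^a-fq)_+\le1$. Consider the event that $j$ is the first nonzero index and that $\zeta_{j+1},\zeta_{j+2}$, where they exist, equal $-\zeta_j$. It has probability at least $2^{-j-4}$. By (1) and Jensen's inequality,
$$2^a-B_j+B_{j+1}+B_{j+2}\le2^{j+4}\le2^{a-1}.$$
Thus $B_j\ge2^{a-1}\phi^{L-j}$, where $\phi>2^{2/3}$ is the golden ratio. It follows that $\mathbb Efq\ge2^{a-2+2(a-7)/3}\ge2^{3a/2}$.

**Composition.** *If $f_j$ has type $a_j\to a_{j-1}$ for $1\le j\le L$, then $[f_1,\dots,f_L]$ has type $a_L+L+1\to a_0$.*

Consider the event that $j$ is the first nonzero index and, if $j<L$, that $\zeta_{j+1}=-\zeta_j$. It has probability at least $\lambda=2^{-L-1}$. Apply Jensen's inequality on this event, keeping the variables of $f_j$ fixed. If $\mathbb E(2^{a_L}/\lambda-fq)_+\le1$, we obtain
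$$\mathbb E\big(2^{a_L}+\lambda B_{j+1}-f_j\cdot\lambda q_j\big)_+\le1 .$$
Downward induction on $j$ gives $\lambda B_j\ge2^{a_{j-1}}$. Hence $\mathbb Efq\ge B_1/2\ge2^{a_0}$.

**Iteration.** *For $k\ge2$ and $s\ge1$, some list of depth $k$ on at most $4^{k+3}A_k(s)$ variables has type $64s\to64A_k(s)$.*

For $k=2$, let $L$ be the least integer with $40(3/2)^L\ge64\cdot2^s$. Compose lists of depth one with $a_j=40(3/2)^{L-j}$. Since $L\le2s+2$, we have $a_L+L+1\le64s$. The number of variables is at most $\sum_{j\ge1}(2a_j+2)\le9a_1\le4^5\,2^s$.

Now pass from $k$ to $k+1$. For $s=1$, use $[f]$. For $s\ge2$, compose with $L=s$ and $a_j=64A_k^{(s-j)}(1)$. Then $a_0=64A_{k+1}(s)$ and $a_L+L+1=65+s\le64s$. The iterates of $A_k$ at least double at each step, so the number of variables is at most $2\cdot4^{k+3}A_{k+1}(s)+2s\le4^{k+4}A_{k+1}(s)$.

Finally, suppose $\ell_f(q)\le2^{-64s}$. Applying the type to $2^{64s}\bar q$ gives
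$$\|q\|\ge\mathbb Efq\ge2^{64(A_k(s)-s)}\ge2^{32A_k(s)}.$$
Part 2 follows from Lemma 1 with $N=2^{31A_k(s)}$. ∎

### A.3 Random subgrids

The induction behind Theorem 4 enlarges the alphabet. So let $\Sigma=\mathbb F_2^t$, of size $\sigma\ge2$, and write $\chi_\alpha$ for the characters of $\Sigma^n$. Let $\mathcal P_j$ be the span of the $\chi_\alpha$ with $|\alpha|\le j$, with $\mathcal P_{-1}=\{0\}$. Equivalently, $\mathcal P_j$ consists of sums of functions of at most $j$ coordinates. For $\sigma=2$ this agrees with §2. We use the same notation for vector-valued functions. The *distance* between two functions is the fraction of points where they differ.

**Lemma 8.** *Let $P\in\mathcal P_j$, and let $G$ have density greater than $1-\sigma^{-j}$. Every coefficient $\hat P(\alpha)$ with $|\alpha|=j$ is an average of $\sigma^j$ numbers $\pm P(x)$ with $x\in G$. Consequently, distinct elements of $\mathcal P_j$ are at distance at least $\sigma^{-j}$.*

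*Proof.* For some fixing of the coordinates outside $\operatorname{supp}\alpha$, all $\sigma^j$ remaining points lie in $G$. The average of $P\chi_\alpha$ over these points is $\hat P(\alpha)$. For the second claim, apply this to a top-degree coefficient of the difference. ∎

Let $K$ be a power of two, and identify $[K]$ with $\mathbb F_2^{\log K}$. A *random subgrid* is given by a uniform $\xi=(h_i,s_i)_{i\le n}\in([K]\times\Sigma)^n$, through the map
$$x_\xi:\Sigma^K\to\Sigma^n,\qquad x_\xi(z)_i=z_{h_i}+s_i .$$
Composition with $x_\xi$ preserves membership in $\mathcal P_j$.

For $z,z'\in\Sigma^K$, put $\nu(a)=K^{-1}\sum_h\chi_a(z_h+z'_h)$ and $\rho=\max_{a\ne0}|\nu(a)|$. Then
$$\mathbb E_\xi\,F(x_\xi(z))F'(x_\xi(z'))=\sum_\alpha\hat F(\alpha)\hat F'(\alpha)\prod_i\nu(\alpha_i).\tag{2}$$
For independent uniform $z,z'$, we have $\mathbb E\rho^2\le\sigma/K$ and $\Pr[\rho>u]\le2\sigma e^{-Ku^2/2}$.

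**Lemma 9.** *Let $\sigma\le\Lambda$, and let $K\ge\Lambda^C$ for a large absolute constant $C$. A random subgrid meets any given set of density $b\ge2^{-\Lambda-1}$ with probability at least $1/5$.*

*Proof.* Let $Y$ be the fraction of $z$ mapped into the set, so $\mathbb EY=b$. Apply (2) and (F1) with $r=\Lambda+1$:
$$\mathbb EY^2\le b^{2-2/r}+\Pr[\rho>1/(\Lambda\sigma)]\le4b^2+b^2 .$$
Now use $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2$. ∎

The next lemma adapts the low-degree tests of Bafna et al. (2020) and Amireddy et al. (2023) to our distribution of subgrids. The proof follows their strategy of identifying variables one at a time.

**Lemma 10.** *Let $0<\theta\le\sigma^{-j-1}/4$, and let $K\ge(\sigma/\theta)^C\log(2n)$ for a large absolute constant $C$. Suppose $F:\Sigma^n\to\mathbb R^r$ is at distance at least $\theta$ from $\mathcal P_j$. Then with probability at least $3/4$, $F\circ x_\xi$ is at distance at least $\theta/2$ from $\mathcal P_j$.*

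*Proof.* Regard $F$ as a function of $(x,z)$. Perform the substitutions $x_i=z_{h_i}+s_i$ one at a time, in uniformly random order. Let $M=\lfloor\sigma/\theta^2\rfloor+1$.

Suppose the current function $F'$ is at distance more than $2\theta$ from $\mathcal P_j$. We claim that fewer than $2M^2$ pairs $(i,h)$ admit a substitution that brings the distance below $\theta$.

Otherwise the graph of such pairs contains a matching or a star with $M$ edges. In either case we get $M$ equations $v_l=v'_l+s_l$ between variables, where the $v_l$ are distinct and none of them is any $v'_m$. Let $H_l$ be the solution set of equation $l$, and let $R_l$ be the operator that substitutes for $v_l$. The $R_l$ are commuting idempotents that preserve $\mathcal P_j$.

Choose $P_l\in\mathcal P_j$, not depending on $v_l$, that agrees with $F'$ on more than a $1-\theta$ fraction of $H_l$. On $H_l\cap H_m$, the polynomials $P_l$ and $P_m$ differ on less than a $2\sigma\theta<\sigma^{-j}$ fraction of points. So $R_mP_l=R_lP_m$ by Lemma 8. Put $P=\sum_l\prod_{m<l}(I-R_m)P_l\in\mathcal P_j$. For each $a$,
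$$R_aP=\sum_l\prod_{m<l}(I-R_m)R_lP_a=\Big(I-\prod_m(I-R_m)\Big)P_a=P_a .$$
Thus $E=\{P\ne F'\}$ has density less than $\theta$ in each $H_l$, and more than $2\theta$ overall. The functions $\sigma1_{H_l}-1$ are orthogonal and have squared norm less than $\sigma$. Each has inner product less than $-\theta$ with $1_E$. Bessel's inequality gives $M\theta^2\le\sigma$, a contradiction. This proves the claim.

Hence the probability that some step jumps from distance above $2\theta$ to distance below $\theta$ is at most $\sum_{n'=1}^n2M^2/(n'K)\le1/8$.

If the distance always exceeds $2\theta$, we are done. Otherwise stop at the first time it is at most $2\theta$. Barring a jump, it then lies in $[\theta,2\theta]$. Let $E$ be the set where the current function differs from a nearest polynomial. After the remaining substitutions, the density of $E$ has the same mean. By (2), applied to the sections of $E$ at $z$ and $z'$, its variance is at most $\mathbb E\rho\le\sqrt{\sigma/K}$. So with probability at least $7/8$, the final density lies in $[\theta/2,5\theta/2]$. Since $\sigma^{-j}\ge3\theta$, Lemma 8 shows that the final distance is then at least $\theta/2$. ∎

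### A.4 The structure theorem on grids

Let $\mathfrak A$ be the graded algebra generated by commuting variables $X_{i,a}$, for $i\le n$ and $a\in\Sigma\setminus\{0\}$, subject to $X_{i,a}X_{i,b}=0$ for all $i,a,b$. For $P\in\mathcal P_j$, define
$$\operatorname{top}_jP=\sum_{|\alpha|=j}\hat P(\alpha)\prod_{i:\alpha_i\ne0}X_{i,\alpha_i}.$$
If $P\in\mathcal P_j$ and $Q\in\mathcal P_m$, then $\operatorname{top}_{j+m}(PQ)=\operatorname{top}_jP\cdot\operatorname{top}_mQ$.

Call an ideal *small* if it is generated by poly many homogeneous elements of positive degree, with integer coefficients of size at most $2^{\rm poly}$. Call a family of homogeneous elements of degree $j\le k$ *tame* if all its members are within $2^{\rm poly}$, coefficientwise, of one small ideal. Three operations preserve tameness.

- **Linear combination.** Combine poly many tame families with coefficients at most $2^{\rm poly}$. Use the sum of the ideals.
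- **Projection.** Colour the variables with poly many colours, and keep only the monomials with a prescribed multiset of colours. Use the ideal generated by the colour-homogeneous components of the generators of degree at most $k$.
- **Substitution.** Pass from the alphabet $[K]\times\Sigma$, with $K\le{\rm poly}$, to $\Sigma$ by $X_{i,(\eta,a)}\mapsto X_{i,a}$, where $X_{i,0}=0$. This is a homomorphism of graded algebras.

**Proposition 11.** *Let $\Lambda\ge\max(\sigma,\log n)$, and let $A\subseteq\Sigma^n$ have density at least $2^{-\Lambda}$. Then the family*
$$\{\operatorname{top}_kp:\ p\in\mathcal P_k,\ |p|\le1\text{ on }A\}$$
*is tame.*

*Proof.* We use induction on $k$, for all alphabets at once. For $k=0$, take the zero ideal. Let $k\ge1$ and $\gamma=(100\sigma)^{-2k}$. Throughout, $p$ ranges over the polynomials in the statement.

**Step 1: partitioning the coordinates.** For $Y\subseteq[n]$, let $\Delta(Y)$ be the relative entropy, with respect to the uniform distribution, of the $Y$-marginal of a uniform point of $A$. This quantity is monotone in $Y$, superadditive on disjoint sets, and at most $\Lambda$. Call $Y$ *bad* if $\Delta(Y)>\gamma^2/2$.

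Start with the single block $[n]$ and with $D=\emptyset$. In each round, take a maximal family of disjoint bad sets, each a union of at most $k$ blocks. It has at most $2\Lambda/\gamma^2$ members. Split each block used by the family into halves, or move it to $D$ if it is a singleton.

Suppose a $k$-tuple of blocks, with repetitions allowed, has a bad union. Then so did the tuple of blocks containing them one round earlier. By maximality, one of those earlier blocks was split. So the sum of the depths of the tuple's blocks grew in every round. Each depth is at most $\lceil\log n\rceil$, and hence no bad union remains after $k\lceil\log n\rceil+1$ rounds. At that point there are poly many blocks and $|D|\le{\rm poly}$.

Monomials that meet $D$ lie in the small ideal generated by the $X_{i,a}$ with $i\in D$. Group the other monomials by their multiset of blocks. By projection and linear combination, it suffices to fix a set $Y$ that is not bad and show that the family $\operatorname{top}_kp_Y$ is tame, where
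$$p_Y=\sum_{\operatorname{supp}\alpha\subseteq Y}\hat p(\alpha)\chi_\alpha .$$

Put $\gamma_m=2\gamma\cdot11^{k-1-m}$, so that $10\gamma_m\le\sigma^{-2k}/4$ for $-1\le m\le k-1$. We prove the following statement for $m=k-1,\dots,-1$.

> **R(m).** There are a set $G\subseteq\Sigma^Y$ of density at least $1-\gamma_m$, a small ideal $\mathfrak J$, and a map $\Psi:G\to\mathbb Z^r$ with $r\le{\rm poly}$ and entries at most $2^{\rm poly}$, all independent of $p$, with this property. For every $p$, there are $P\in\mathcal P_k$ and $u\in\mathcal P_m^r$ such that
> $$\operatorname{top}_k(p_Y-P)\in\mathfrak J\qquad\text{and}\qquad|P-\langle\Psi,u\rangle|\le2^{\rm poly}\ \text{ on }G .$$

In R(−1) we have $u=0$. Lemma 8 then bounds the coefficients of $\operatorname{top}_kP$, which finishes the proof.

**Step 2: proof of R(k−1).** By Pinsker's inequality, the $Y$-marginal is within total variation distance $\gamma/2$ of uniform. So for all but a $\gamma$ fraction of $y\in\Sigma^Y$, the fibre of $A$ over $y$ has density at least $2^{-\Lambda-1}$.

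By Lemma 9, there are $O(\log(1/\gamma))$ subgrids $\xi_l$ of $\Sigma^{[n]\setminus Y}$, with $K\le{\rm poly}$, whose union meets the fibre over all but a $2\gamma$ fraction of $y$. Let $G$ be the set of $y$ whose fibre is met. Expand
$$p(y,x_{\xi_l}(z))=p_Y(y)+\sum_{\beta\in\Sigma^K,\ |\beta|\le k}\chi_\beta(z)\,u_{l,\beta}(y).$$
Each $u_{l,\beta}$ lies in $\mathcal P_{k-1}$, because every character of $p-p_Y$ involves a coordinate outside $Y$.

For each $y\in G$, fix $(l,z)$ with $(y,x_{\xi_l}(z))\in A$. Set $\Psi_{l,\beta}(y)=-\chi_\beta(z)$, and set the entries belonging to other subgrids to zero. Then R(k−1) holds with $P=p_Y$.

**Step 3: constraints on $u$.** Assume R(m), with $0\le m<k$. We now use random subgrids of $\Sigma^Y$. Choose $3k\le K\le{\rm poly}$ large enough for Lemma 10 with $\theta=10\gamma_m$. Put $Z_\xi=x_\xi^{-1}(G)$, and let $D_0\le{\rm poly}$ be the dimension of $\mathcal P_k$ on $\Sigma^K$.

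A *check* is a function $c:\Sigma^K\to\mathbb Z$ that is orthogonal to $\mathcal P_k$, has at most $D_0+1$ nonzero values, and is bounded by $D_0!$. By Cramer's rule, every minimal linear dependency among point evaluations is a multiple of a check. So a function on $Z_\xi$ extends to an element of $\mathcal P_k$ if it is orthogonal to all checks supported in $Z_\xi$.

Say that $\xi$ *produces* $b:\Sigma^K\to\mathbb Z^r$ if $b(z)=c(z)\Psi(x_\xi(z))$ for some check $c$ supported in $Z_\xi$. The number $N$ of functions that can be produced is at most $2^{\rm poly}$. Call $b$ *popular* if it is produced with probability at least $1/(8N)$. With probability at least $7/8$, everything that $\xi$ produces is popular.

For popular $b$, define
$$U_b(\xi)=\sum_z\langle b(z),u(x_\xi(z))\rangle .$$
This function belongs to $\mathcal P_m$ over the alphabet $[K]\times\Sigma$. Checks annihilate $P\circ x_\xi$, so $|U_b(\xi)|\le2^{\rm poly}$ whenever $\xi$ produces $b$. That set of $\xi$ is independent of $p$ and has density at least $2^{-\rm poly}$. By the induction hypothesis, the family $\operatorname{top}_mU_b$ is tame.

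For a multiset $\tau=\{a_1,\dots,a_m\}$ of nonzero letters, let $u_\tau$ be the part of $u$ supported on the characters whose nonzero entries form $\tau$. For a multiset $\omega=\{(\eta_1,a_1),\dots,(\eta_m,a_m)\}$ lying over $\tau$, put
$$B(b,\omega)=\sum_{h\in[K]^m}\ \sum_zb(z)\prod_{i=1}^m\chi_{\eta_i}(h_i)\,\chi_{a_i}(z_{h_i})\ \in\mathbb Z^r .$$
Note that $\chi_\alpha(x_\xi(z))=\chi_\alpha(s)\prod_i\chi_{\alpha_i}(z_{h_i})$. So a monomial $\prod_iX_{i,(\eta_i,\alpha_i)}$ whose letters form $\omega$ has coefficient $K^{-m}\langle B(b,\omega),\hat u(\alpha)\rangle$ in $\operatorname{top}_mU_b$.

Project onto these monomials and then substitute. The result is $K^{-m}\operatorname{top}_m\langle B(b,\omega),u_\tau\rangle$ times a positive integer that depends only on $\omega$. Therefore
$$\operatorname{top}_m\langle B(b,\omega),u_\tau\rangle\ \text{ is tame for each popular $b$ and each $\omega$ over $\tau$.}\tag{3}$$

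For each $\tau$, choose from among these vectors $B(b,\omega)$ a basis $(B_{\tau,i})_i$ of their span. Choose also an integer basis $(v_{\tau,l})_l$ of the orthogonal complement, with entries at most $2^{\rm poly}$. Write
$$u_\tau=\sum_iB_{\tau,i}\,g_{\tau,i}+\sum_lv_{\tau,l}\,g'_{\tau,l},\qquad g_{\tau,i},\,g'_{\tau,l}\in\mathcal P_m .$$
Inverting the Gram matrix of the $B_{\tau,i}$ and using (3), we see that each family $\operatorname{top}_mg_{\tau,i}$ is tame. Read the generators of its ideal as functions. This gives
$$g_{\tau,i}=\sum_jw_ju'_j+(\text{a function bounded by }2^{\rm poly}),\qquad u'_j\in\mathcal P_{m-1}.\tag{4}$$
Here the $w_j$, which include the constant 1, are poly many integer-valued functions. They are bounded by $2^{\rm poly}$ and independent of $p$.

**Step 4: the unconstrained directions have polynomial coefficients.** Let $F=(\langle\Psi,v_{\tau,l}\rangle)_{\tau,l}$, extended by zero outside $G$. With probability at least $5/8$, the subgrid $\xi$ produces only popular functions and $Z_\xi$ has density at least $1-4\gamma_m$. Fix such a $\xi$, and let $v=v_{\tau,l}$.

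For every $b$ produced by $\xi$, the vector $v$ is orthogonal to all $B(b,\omega)$ with $\omega$ over $\tau$. Fourier inversion in $(\eta_1,\dots,\eta_m)$ gives
$$\sum_z\langle b(z),v\rangle\chi_\beta(z)=0$$
for every $\beta\in\Sigma^K$ whose nonzero entries form $\tau$. So $\langle\Psi\circ x_\xi,v\rangle\chi_\beta$ agrees on $Z_\xi$ with some $Q_\beta\in\mathcal P_k$.

The functions $Q_\beta\chi_\beta\in\mathcal P_{2k}$ all agree on $Z_\xi$. By Lemma 8 they are one function $Q$. Suppose $Q$ had a character of weight greater than $k-m$. Choosing $\beta$ with support disjoint from it would give $Q_\beta=Q\chi_\beta$ a character of weight greater than $k$. Hence $Q\in\mathcal P_{k-m}$.

Thus $F\circ x_\xi$ is within distance $4\gamma_m$ of $\mathcal P_{k-m}$ with probability at least $5/8$. By Lemma 10, $F$ is within distance $10\gamma_m$ of some $W=(W_{\tau,l})\in\mathcal P_{k-m}$. The set $G'=G\cap\{F=W\}$ has density at least $1-\gamma_{m-1}$.

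By Lemma 8, each $\sigma^{k-m}\operatorname{top}_{k-m}W_{\tau,l}$ has integer coefficients of size at most $2^{\rm poly}$. Add these elements to $\mathfrak J$, and replace $P$ by $P'=P-\sum W_{\tau,l}\,g'_{\tau,l}$. On $G'$, the function $P'$ is within $2^{\rm poly}$ of
$$\Big\langle\Psi,\ u-\sum_\tau u_\tau\Big\rangle+\sum_{\tau,i}\langle\Psi,B_{\tau,i}\rangle\,g_{\tau,i}.$$
Since $u-\sum_\tau u_\tau\in\mathcal P_{m-1}^r$, substituting (4) proves R(m−1). ∎

### A.5 Proof of Theorem 4

We return to the cube and remove the dependence on the dimension. In this subsection, *moderate* means at most $\varepsilon^{-C}$, with $C$ depending only on $k$.

**Lemma 12.** *Let $j\le k$, $P\in\mathcal P_j$ and $\Pr[|P|\le1]\ge\varepsilon$. There is a set $H$ of moderately many variables such that $\sum_{|S|=j,\,S\cap H=\emptyset}\hat P(S)^2$ is moderate.*

*Proof.* The case $j=0$ is trivial. For $j\ge1$, choose weights $0\le\lambda_S\le\hat P(S)^2$ on the $j$-sets, with $\sum_{S\ni i}\lambda_S\le1$ for all $i$, so as to maximize the total $T$. Let $H$ be the set of $i$ where equality holds. Then $|H|\le jT$, and $\lambda_S=\hat P(S)^2$ for all $S$ disjoint from $H$. So it suffices to show that $T$ is moderate.

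Assign the variables independently and uniformly to $M$ groups of $j$ buckets each. Let $T_a$ be the weight of the sets that have one element in each bucket of group $a$. Its mean is $Tj!/(Mj)^j$, and its variance is at most $jT$. If $T\ge C_jM^{2j+1}$, Chebyshev's inequality gives an assignment with $T_a\ge4$ for all $a$.

Fix this assignment and substitute $x_i=s_iz_{\mathrm{bucket}(i)}$, with $s$ and $z$ uniform. Consider the coefficient of the product of the $j$ variables of group $a$. It is a polynomial of norm at least 2 in the signs $s_i$ of that group. By (F2) and independence, $\Omega_j(M)$ of these coefficients have size at least 1, except with probability $e^{-\Omega_j(M)}$. By (F3), $\varepsilon\le e^{-\Omega_j(M)}+O_j(M^{-c_j})$. This fails for some moderate $M$, and for that $M$ we get $T<C_jM^{2j+1}$. ∎

For a nonempty set $G\subseteq\{-1,1\}^H$, consider the vectors of monomials of degree at most $k$ evaluated at its points. Choose among them a basis of their span with maximal volume, and call the corresponding points a *spanner* of $G$. A spanner has at most $(|H|+1)^k$ points. Every other monomial vector from $G$ is a combination of theirs with coefficients in $[-1,1]$.

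**Lemma 13.** *Let $p\in\mathcal P_k$ and $\Pr[|p|\le1]\ge\varepsilon$. There are a set $H$ of moderately many variables and a set $G\subseteq\{-1,1\}^H$ of density at least $\varepsilon/4^{k+1}$, such that $\|p(y,\cdot)\|$ is moderate for all $y\in G$.*

*Proof.* For $j=k,\dots,-1$, we construct $H$ of moderate size and $G$ with two properties:

- $\Pr[x_H\in G,\ |p(x)|\le1]\ge\varepsilon_j:=\varepsilon/4^{k-j}$;
- for $y\in G$, the part of $p(y,\cdot)$ of degree greater than $j$ has moderate norm.

For $j=k$, take $H=\emptyset$.

Given $H$ and $G$ for $j$, let $G'$ consist of the $y\in G$ with $\Pr[|p(y,\cdot)|\le1]\ge\varepsilon_j/2$. This loses at most $\varepsilon_j/2$ in the first property. For $y\in G'$, Chebyshev's inequality shows that the part of $p(y,\cdot)$ of degree at most $j$ is moderate with probability at least $\varepsilon_j/4$.

Apply Lemma 12, after scaling, to this part for each point of a spanner of $G'$. Let $H'$ be the union of the resulting sets. By linearity, for every $y\in G'$, the degree-$j$ monomials of $p(y,\cdot)$ that avoid $H'$ have moderate norm.

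Now fix the variables of $H'$ uniformly at random. The remaining monomials of degree at least $j$ come either from these monomials or from those of degree greater than $j$. Their expected squared norm is therefore moderate. By Markov's inequality, their norm is moderate after we discard an $\varepsilon_j/4$ fraction of the assignments. This gives both properties for $j-1$, with the set $H\cup H'$. ∎

*Proof of Theorem 4.* Suppose first that $\eta>0$, and scale so that $\eta=1$. Take $H$ and $G$ from Lemma 13. Write $p(y,z)=\sum_Sz_S\,p_S(y)$, where $z$ denotes the variables outside $H$ and $p_S\in\mathcal P_{k-|S|}$.

Apply Proposition 11 to $G$ in each degree $0,\dots,k$, with $\Lambda=O_k(\log(1/\varepsilon))$, and add the ideals. Each $\operatorname{top}_{k-|S|}p_S$ is within Euclidean distance $2^{\rm poly}\max_G|p_S|$ of the resulting small ideal. If $y^1,\dots,y^D$ is a spanner of $G$, then
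$$\sum_S\max_Gp_S^2\le D\sum_{a=1}^D\|p(y^a,\cdot)\|^2,$$
which is moderate.

So $\operatorname{top}_kp$ is within Euclidean distance $2^{\rm poly}$ of the ideal with the same generators in all $d$ variables. Read these generators as polynomials $w_j$. They involve only the variables of $H$, so $|w_j|\le2^{\rm poly}$. We obtain $p=\sum_jw_ju_j+e+u_0$ with the stated degrees, with $\|e\|\le2^{\rm poly}$, and with $u_0\in\mathcal P_{k-1}$. Include $u_0$ in the sum with $w_0=1$.

For $\eta=0$, let $\eta$ tend to zero. For fixed $d$ there are finitely many choices of $(w_j,m_j)_j$, and each determines a closed subspace $\sum_jw_j\mathcal P_{m_j}$. So $p$ lies in one of these subspaces. ∎

### A.6 Proof of Theorem 5

An *instance of size $\Lambda$* consists of:

- an arbitrary function $w$ from the cube to $\mathbb Z^r$, with $r\le\Lambda$ and entries at most $2^\Lambda$ in absolute value;
- degree bounds $m_1,\dots,m_r\le k$;
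- a real function $\tau$ with $\|\tau_+\|\le2^\Lambda$.

We require that $\langle w,u\rangle\ge\tau$ everywhere for some $u\in\prod_j\mathcal P_{m_j}$. A *solution* is any $v\in\prod_j\mathcal P_{m_j}$ with $\mathbb E(\tau-\langle w,v\rangle)_+\le2^{-\Lambda}$.

We want a solution of small norm for $r=1$, $m_1=k$, $w=f$, $\tau=1$ and $\Lambda=L+2$. The following step either solves an instance or replaces one unknown by unknowns of lower degree.

**Truncation.** Replace $\tau$ by $\min(\tau,T)$, where $T=2^{3\Lambda+3}$. This changes the error by at most $\|\tau_+\|^2/T\le2^{-\Lambda-3}$.

**Constant unknowns.** Let $X_0$ be the set of points where $w_j=0$ for every $j$ with $m_j\ge1$. Let $a\in\mathbb R^r$ be the vector of least norm with $\langle w,a\rangle\ge\tau$ on $X_0$. This system is feasible, since the constant unknowns of $u$ satisfy it.

We bound $a$ as in Hoffman (1952). It is a nonnegative combination $\sum_i\lambda_iw(x^i)$ of linearly independent active constraints. Hence $\|a\|_2^2\le T\sum_i\lambda_i\le2^{\rm poly}\|a\|_2$ by Cramer's rule, and so $\|a\|_2\le2^{\rm poly}$.

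**Shrinking.** For $t\in[0,1]$, let $u^t=a+t(u-a)$ and $V_t=\{\langle w,u^t\rangle<\tau\}$. These sets decrease with $t$ and avoid $X_0$, and $V_1$ is empty. Every violation has size at most $T'=T+\max|\langle w,a\rangle|\le2^{\rm poly}$.

Let $\zeta=2^{-\Lambda-3}/T'$. If $\Pr[V_0]\le\zeta$, then $a$ is a solution. Otherwise, take the least $t$ with $\Pr[V_t]\le\zeta$. Replace $\tau$ by $\min(\tau,\langle w,u^t\rangle)$, which costs at most another $2^{-\Lambda-3}$. By the minimality of $t$, with probability more than $\zeta$ we have
$$x\notin X_0\qquad\text{and}\qquad\langle w,a\rangle\le\langle w,u^t\rangle\le T .$$
The function $w$ takes at most $2^{\rm poly}$ values. So some value $c$ taken outside $X_0$ satisfies
$$\Pr\big[|\langle c,u^t\rangle|\le2^{\rm poly}\big]\ge2^{-\rm poly}.$$

**Elimination.** Among the indices with $c_j\ne0$, choose $j$ with the largest degree bound $m=m_j$. Then $m\ge1$. Theorem 4 in degree $m$ gives $\langle c,u^t\rangle=\sum_lw'_lu'_l+e$ with $\|e\|\le2^{\rm poly}$. Therefore
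$$\langle w,u^t\rangle=\sum_{i\ne j}(c_jw_i-c_iw_j)\frac{u^t_i}{c_j}+\sum_lw_jw'_l\frac{u'_l}{c_j}+\frac{w_je}{c_j}.$$
The two sums, with target $\tau-w_je/c_j$, form an instance of size $\Lambda^C$, where $C=C_k\ge2$. It has one fewer unknown of degree $m$, and all its new unknowns have lower degree.

Given a solution $(v'_i,v''_l)$ of the new instance, put
$$v_i=c_jv'_i\quad(i\ne j),\qquad v_j=\sum_lw'_lv''_l+\frac e{c_j}-\sum_{i\ne j}c_iv'_i .$$
The degree bounds hold by the choice of $j$. The total error is at most $2\cdot2^{-\Lambda-3}+2^{-\Lambda^C}\le2^{-\Lambda}$. If the new solution has norms at most $B\ge1$, then $v$ has norms at most $2^{\Lambda^C}B$, provided $C$ is large enough.

**Counting.** Let $r_m$ be the number of unknowns of degree $m$. The vector $(r_k,\dots,r_1)$ decreases lexicographically, so the process stops. Define
$$G_1(\Lambda)=\Lambda^C,\qquad G_m(\Lambda)=G_{m-1}^{(\Lambda^C)}(\Lambda^C).$$
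These functions increase in both $m$ and $\Lambda$.

The quantity $G_k^{(r_k)}\circ\dots\circ G_1^{(r_1)}(\Lambda)$ never increases along the process. Indeed, after an elimination in degree $m$, the size is $\Lambda^C$ and there are at most $\Lambda^C$ unknowns of lower degree. Together they contribute at most $G_m(\Lambda)$, which the removed application of $G_m$ covers.

So every size is at most $G_k(L+2)$. Each size is at least twice the previous one, and therefore the final polynomial $q$ satisfies
$$\ell_f(q)\le\varepsilon/4,\qquad\log\|q\|\le2G_k(L+2)^C .$$

Finally, $G_2(\Lambda)\le2^{2^{\rm poly}}$, so $G_2\le A_2^{(c)}$ for some constant $c$. If $G_m\le A_m^{(c)}$, then
$$G_{m+1}(\Lambda)\le A_m^{(c\Lambda^C)}(\Lambda^C)\le A_{m+1}\big((c+1)\Lambda^C\big),$$
and the right side is at most $A_{m+1}^{(c')}(\Lambda)$ for some constant $c'$. This proves the bounds on $N_k$. Lemma 1 gives those on $\delta_k$. ∎

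### A.7 Proof of Theorem 6

We prove a more general claim by induction on $m$. Suppose $p=\sum_{j\le r}w_ju_j$, where $r\le\Lambda$, $u_j\in\mathcal P_{m_j}$ with $m_j\le m$, and $w_j\in\mathcal P_{k-m_j}$ is integer-valued with $|w_j|\le2^\Lambda$. The claim is that the conclusion of the theorem holds with $R\le{\rm poly}$ and an exceptional set of measure at most $2^{-\Lambda}$. The theorem is the case $r=1$, $w_1=1$, $m=k$. For $m=-1$ the sum is empty and there is nothing to prove.

Let $N\le2^{\rm poly}$ be the number of values of $w=(w_j)_j$. For each value $c$, let $\eta(c)$ be the least $\eta\ge0$ with
$$\Pr[|\langle c,u\rangle|\le\eta]\ge2^{-\Lambda-2}/N .$$
By a union bound, outside a set of measure $2^{-\Lambda-2}$,
$$|p(x)|\ge\eta(w(x)).\tag{5}$$

Let $J=\{j:m_j=m\}$. Go through the values $c$ in order of increasing $\eta(c)$. Keep $c$ whenever $c_J$ lies outside the span of the $J$-parts of the values already kept. Call the kept values $c^1,\dots,c^s$.

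By Cramer's rule, there are integer linear forms $a_i$ and an integer $\Delta\ge1$, all of size at most $2^{\rm poly}$, such that $\Delta c_J=\sum_ia_i(c_J)c^i_J$ for every value $c$. By the greedy order,
$$a_i(c_J)\ne0\quad\Longrightarrow\quad\eta(c^i)\le\eta(c).\tag{6}$$
Put $\omega_i=a_i(w_J)\in\mathcal P_{k-m}$.

Theorem 4 in degree $m$ gives $\langle c^i,u\rangle=\sum_lw_{il}u_{il}+\Delta e_i$, with $\|e_i\|\le2^{\rm poly}\eta(c^i)$. Hence $p=\sum_i\omega_ie_i+p'$, where
$$p'=\sum_{j\notin J}w_ju_j+\frac1\Delta\sum_i\omega_i\Big(\sum_lw_{il}u_{il}-\sum_{j\notin J}c^i_ju_j\Big).$$
This expresses $p'$ in the form required by the claim, with $m-1$ in place of $m$ and with size poly.

By (5) and (6), outside the exceptional set, $\omega_i(x)\ne0$ implies $\|e_i\|\le2^{\rm poly}|p(x)|$. By Chebyshev's inequality, outside a further set of measure $2^{-\Lambda-2}$, we have $|e_i(x)|\le2^{\rm poly}\|e_i\|$ for all $i$. On the remaining points it follows that $|p'(x)|\le2^{\rm poly}|p(x)|$.

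Apply the induction hypothesis to $p'$, with exceptional measure at most $2^{-\Lambda-1}$. Outside all the exceptional sets, each of its terms $\omega e$ with $\omega(x)\ne0$ has $\|e\|\le2^{\rm poly}|p'(x)|\le2^{\rm poly}|p(x)|$. ∎

### A.8 Proof of Theorem 7

Let $f=\operatorname{sign}p$ and $\Lambda=\log(1/\varepsilon)$. Apply Theorem 6 with $\varepsilon/4$. Discard the terms with $e_i=0$, and order the rest so that $\lambda_i=\|e_i\|$ is nonincreasing.

By Chebyshev's inequality, there is $M\le2^{\rm poly}$ with $r\le M$ and $|\omega_i|\le M$, such that outside a set of measure $\varepsilon/2$,
$$|e_i(x)|\le M\lambda_i\ \text{ for all }i,\qquad|p(x)|\ge\lambda_i/M\ \text{ whenever }\omega_i(x)\ne0 .$$

Put $\rho=2M^4$, $\mu_1=1$ and $\mu_{i+1}=\mu_i\max\{1,\lambda_i/(\rho\lambda_{i+1})\}$. Define $\lambda'_i=\mu_i\lambda_i$ and $Q=\sum_i\mu_i\omega_ie_i\in\mathcal P_k$. Then
$$\lambda'_i/\lambda'_{i+1}=\min\{\lambda_i/\lambda_{i+1},\ \rho\}.$$
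So $\lambda_1\rho^{-r}\le\lambda'_i\le\lambda_1$ for all $i$, and $\|Q\|\le M^2\lambda_1$.

Fix a point $x$ outside the exceptional set. Let $i$ be the first index with $\omega_i(x)\ne0$, which exists because $p(x)\ne0$. Any $l>i$ with $\mu_l\ne\mu_i$ has $\mu_l>\mu_i$ and $\lambda'_l\le\lambda'_i/\rho$. Therefore
$$|Q(x)-\mu_ip(x)|\le M^3\lambda'_i/\rho=\lambda'_i/(2M),\qquad\text{while}\qquad\mu_i|p(x)|\ge\lambda'_i/M .$$
Thus $f(x)Q(x)\ge\lambda_1\rho^{-r}/(2M)$. Since $r\le{\rm poly}$, rescaling $Q$ gives $q$ with $\|q\|\le2^{\rm poly}$ and $\Pr[fq<1]\le\varepsilon/2$.

For integer weights, let $T=(d+1)^{k/2}/\sqrt\varepsilon$, and obtain $q'$ by rounding the coefficients of $Tq$ to nearest integers. The rounding error has norm at most $(d+1)^{k/2}/2$. So it has absolute value at least $T$ with probability at most $\varepsilon/4$. Hence $\Pr[fq'\le0]\le\varepsilon$ and $\|q'\|\le d^{k/2}2^{\rm poly}$. ∎
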